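# Regularized geometric Rényi radii and the exponents of exact classical-quantum channel simulation with constant compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mosonyi and Ogawa proved that the $P$-weighted divergence radius of a classical-quantum channel is additive for a range of $\alpha$-$z$ Rényi divergences. We study the same radius for the geometric Rényi divergences and a two-parameter extension $\hat D_{\alpha,z}$ of them, with finite input alphabet and finite-dimensional outputs. The parameters satisfy either $0<\alpha<1=z$, or $\alpha\ge1$, $z\ge1$, $z>\alpha-1$. Throughout this range additivity fails, already for a binary qubit channel. Nevertheless, the regularized radius $\bar\chi_{\alpha,z}(W,P)$ has a single-letter formula, in which one optimizes over a path of states instead of a single state.

These radii determine both exponents of exact entanglement-assisted simulation of $W$ on inputs of composition $P$. If $p_n(R)$ is the largest probability with which an exact simulation can use a message of at most $nR$ nats, then
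$$-\tfrac1n\log\big(1-p_n(R)\big)\to\sup_{\alpha>1}(\alpha-1)\big[R-\bar\chi_{\alpha,\alpha}(W,P)\big],\qquad -\tfrac1n\log p_n(R)\to\sup_{0<\alpha<1}(1-\alpha)\big[\bar\chi_{\alpha,1}(W,P)-R\big].$$
The second limit holds for all $R\ge0$, and the first for all $R\ge0$ other than the weighted max-Rényi radius.

## I. Introduction

A classical-quantum channel $W$ assigns a state $W_x$ on a Hilbert space $\mathcal H$ to each letter $x$ of an alphabet $\mathcal X$. Given a divergence $\Delta$ and an input distribution $P$, the spread of these states can be measured by the *$P$-weighted radius*
$$\inf_\sigma\sum_xP(x)\Delta(W_x\|\sigma),$$
and a minimizing state is called a *center*. For classical channels and Rényi divergences this is the Augustin information, which Csiszár [1] identified as a cutoff rate of constant composition coding. Mosonyi and Ogawa [2] showed that the sandwiched Rényi radii give the strong converse exponent of the corresponding classical-quantum problem. A key step was the additivity of the radius, which they derived for a range of $\alpha$-$z$ divergences from a fixed point equation for the center.

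The geometric Rényi divergences [3], which for $\alpha\le2$ are the largest ones monotone under quantum channels, lie outside that family except at $\alpha=2$. An example of Pitrik and Virosztek [4], recalled in [2, Appendix A], shows that an analogous fixed point description fails for them. This suggests two questions. Is the geometric radius additive, and if not, what is its regularization? And does that quantity govern any constant composition problem?

We answer both for finite $\mathcal X$ and finite-dimensional $\mathcal H$. It turns out to be necessary to embed the geometric divergences in the family
$$\hat D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\operatorname{Tr}\Big(\rho^{\frac1{2z}}\big(\rho^{\frac12}\sigma^{-1}\rho^{\frac12}\big)^{\frac{\alpha-1}z}\rho^{\frac1{2z}}\Big)^z,\tag{I.1}$$
where $z=1$ is the geometric case. We call $(\alpha,z)$ *admissible* if either $0<\alpha<1=z$, or $\alpha\ge1$, $z\ge1$ and $z>\alpha-1$. For every admissible pair, the radius $\hat\chi_{\alpha,z}$ of (I.1) fails to be additive. However, matrix spectral factorization extends (I.1) to second arguments that are *paths* $t\mapsto\boldsymbol\sigma(t)$ of states on $\mathcal H$, and we prove that
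$$\lim_{n\to\infty}\frac1n\hat\chi_{\alpha,z}(W^{\otimes n},P^{\otimes n})=\inf_{\boldsymbol\sigma}\sum_xP(x)\hat D_{\alpha,z}(W_x\|\boldsymbol\sigma)=:\bar\chi_{\alpha,z}(W,P).\tag{I.2}$$
The right-hand side is an infinite-dimensional convex problem involving one copy of the channel. The convergence has speed $O(\log n/n)$.

The operational problem is exact simulation. Alice knows $\underline x$, shares entanglement with Bob, and sends him a classical message of variable length. Bob's output, averaged over the message, must be exactly $W_{x_1}\otimes\dots\otimes W_{x_n}$. We determine the exponent of the probability that the message is too long, at every rate but one, and the exponent of the probability that it is short enough, at every rate. The latter is governed by the line $z=1$ and the former by the line $z=\alpha$. The two exponents meet at the rate $\bar\chi_{1,1}(W,P)$. This rate is strictly larger than the Holevo quantity unless every $W_x$ commutes with the average state.

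For classical channels, exact variable-length simulation at the rate of the mutual information goes back to [5]. For approximate simulation, the quantum reverse Shannon theorem [6] gives the Holevo quantity as the rate. The exponents of approximate simulation were found in [7, 8] for classical channels, and in [9] for classical-quantum channels, where they involve sandwiched Rényi divergences. Anshu, Garg, Harrow and Yao [10] showed that the one-shot expected cost of approximate quantum state transfer can far exceed the entropy. To our knowledge, neither (I.2) nor the exponents of exact simulation were known for non-commuting outputs.

Several of our tools are borrowed. Powers of paths are an instance of complex interpolation of families of spaces [11]. Roy [12] uses such interpolation to classify additive Rényi divergences. The quantities (I.1) are of the kind considered there (see also [13]), and we claim no novelty for them as divergences. That a mixture of tensor powers dominates tensor powers of geometric means was exploited in [14]. Our additivity criterion is modelled on the one that Beigi, Rubboli and Tomamichel [15] found for the Umegaki and $\alpha$-$z$ divergences.

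Section II introduces powers of paths. In Section III we prove (I.2) and characterize the channels for which regularization is unnecessary. In Section IV we determine the two exponents. The comparison with the Holevo quantity is in Appendix A.

## II. Preliminaries

Throughout, $\mathcal X$ is finite, $d:=\dim\mathcal H<\infty$, and logarithms are natural. After discarding unused letters and dimensions, we assume that $P(x)>0$ for all $x$ and that $W(P):=\sum_xP(x)W_x$ is invertible. We write $W_{\underline x}:=W_{x_1}\otimes\dots\otimes W_{x_n}$, and $\lambda$ for the smallest non-zero eigenvalue among the $W_x$.

We fix $n$-types $P_n$ on $\mathcal X$ with $P_n\to P$, and denote their type classes by $\mathcal X^n_{P_n}$. Recall that
$$(n+1)^{-|\mathcal X|}e^{nH(P_n)}\le|\mathcal X^n_{P_n}|\le e^{nH(P_n)},$$
whence $P^{\otimes n}(\mathcal X^n_{P_n})=e^{-o(n)}$. By [16], there are permutation-invariant states $\omega_n$ on $\mathcal H^{\otimes n}$, and numbers $v_n$ of polynomial growth, such that
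$$\tau\le v_n\omega_n\quad\text{for every permutation-invariant state }\tau.\tag{II.1}$$

A *path* is a measurable matrix-valued function $A$ on $\mathbb R$ with $cI\le A(t)\le c^{-1}I$ for some $c>0$. A *state path* has trace one. Operations on paths are pointwise, relations are understood almost everywhere, and positive definite operators are regarded as constant paths.

We use the following factorization theorem [17, 18]. *A measurable matrix function on the unit circle, lying between two positive multiples of $I$, equals $LL^*$ almost everywhere, where $L$ is analytic in the disc and $L,L^{-1}$ are bounded. The factor $L$ is unique up to a constant unitary on the right.*

**Lemma II.1.** For every path $A$ there is a unique analytic function $L_A$ on $\{|\operatorname{Re}\zeta|<1\}$, bounded with bounded inverse, such that
$$L_A(0)=I,\qquad L_A(-\bar\zeta)=(L_A(\zeta)^*)^{-1},\qquad L_A(1+it)L_A(1+it)^*=A(t).$$

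*Proof.* Map the strip $0<\operatorname{Re}\zeta<1$ conformally onto the disc, and factorize the weight that equals $I$ at $it$ and $A(t)$ at $1+it$. The factor $L$ has unitary boundary values on the imaginary axis. Hence $L(\zeta)$ and $(L(-\bar\zeta)^*)^{-1}$ are bounded analytic functions on the two sides of the axis with the same boundary values. By Morera's theorem they continue each other. The condition $L(0)=I$ fixes the free unitary. ∎

For $\theta\in(-1,1)$, define
$$A^{\langle\theta\rangle}:=L_A(\theta)L_A(\theta)^*,\qquad \operatorname{Log}A:=\frac{d}{d\theta}A^{\langle\theta\rangle}\Big|_{\theta=0}.$$
Then $A^{\langle-\theta\rangle}=(A^{\langle\theta\rangle})^{-1}$. For constant $A$ we have $L_A(\zeta)=A^{\zeta/2}$, which gives the usual power and logarithm. By uniqueness, $L_{cA}(\zeta)=c^{\zeta/2}L_A(\zeta)$, $L_{A\otimes B}=L_A\otimes L_B$, and
$$L_B=L_AL_E,\qquad\text{where }E(t):=L_A(1+it)^{-1}B(t)\,(L_A(1+it)^*)^{-1}.\tag{II.2}$$

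The harmonic measure of the strip $0<\operatorname{Re}\zeta<1$ at $u\in(0,1)$ has density $\frac{\sin\pi u}{2(\cosh\pi t-\cos\pi u)}$ on the left edge. On the right edge it equals $u\mu_u$, with the probability measure
$$\mu_u(dt):=\frac{\sin\pi u}{2u(\cosh\pi t+\cos\pi u)}\,dt .$$
As $u\searrow0$, $\mu_u$ converges in variation to $\mu_0(dt):=\frac{\pi}{2(\cosh\pi t+1)}dt$.

**Lemma II.2.** For every path $A$ and $u\in(0,1)$,
$$A^{\langle\pm u\rangle}\le I+u\int(A^{\pm1}-I)\,d\mu_u,\qquad \int(I-A^{-1})\,d\mu_0\le\operatorname{Log}A\le\int(A-I)\,d\mu_0.$$

*Proof.* For a vector $v$, the functions $\|L_A(\zeta)^*v\|^2$ and $\|L_A(\zeta)^{-1}v\|^2$ are bounded and subharmonic. They equal $\|v\|^2$ on the left edge, $\langle v,A(t)^{\pm1}v\rangle$ on the right edge, and $\langle v,A^{\langle\pm u\rangle}v\rangle$ at $u$. This gives the first claim, and $u\searrow0$ gives the second. ∎

## III. Divergence radii

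### A. Geometric Rényi divergences of paths

Let $(\alpha,z)$ be admissible, and put $\theta:=(\alpha-1)/z\in(-1,1)$ and $\mu:=\mu_{|\theta|}$. For a state $\rho$, let $V:\operatorname{ran}\rho\to\mathcal H$ be the restriction of $\rho^{1/2}$. For a path $\boldsymbol\sigma$ on $\mathcal H$, the *likelihood ratio* $\Lambda:=V^*\boldsymbol\sigma^{-1}V$ is a path on $\operatorname{ran}\rho$, where we also let $\rho$ act. Define
$$\hat Q_{\alpha,z}(\rho\|\boldsymbol\sigma):=\operatorname{Tr}\big(\rho^{\frac1{2z}}\Lambda^{\langle\theta\rangle}\rho^{\frac1{2z}}\big)^z,\qquad \hat D_{\alpha,z}:=\frac{\log\hat Q_{\alpha,z}}{\alpha-1},$$
and $\hat D_{1,z}(\rho\|\boldsymbol\sigma):=\hat D_1(\rho\|\boldsymbol\sigma):=\operatorname{Tr}\rho\operatorname{Log}\Lambda$.

For constant paths this is (I.1), and $\hat D_1$ is the Belavkin–Staszewski relative entropy. The divergence is additive on tensor products, and multiplying $\boldsymbol\sigma$ by $c>0$ lowers it by $\log c$. We omit the indices when no confusion arises.

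For $z\ge1$, any state $N$ and any $H>0$, the Hölder and Jensen inequalities give
$$\big\|N^{\frac1{2z}}HN^{\frac1{2z}}\big\|_z\ge\operatorname{Tr}NH\ge(\operatorname{Tr}NH^{-1})^{-1}.\tag{III.1}$$
Together with Jensen's inequality, this shows that on constant paths
$$\hat D_{\alpha,1}\le\hat D_1\le\hat D_{\alpha',z},\qquad\alpha<1<\alpha'.\tag{III.2}$$

With $L:=L_\Lambda$, define
$$N:=\frac{\big(L(\theta)^*\rho^{1/z}L(\theta)\big)^z}{\hat Q(\rho\|\boldsymbol\sigma)},\qquad Z(t):=\boldsymbol\sigma(t)^{-1}V\,(L(1+it)^*)^{-1},\qquad Y:=ZNZ^*.$$
Then $N$ is a state and $Z^*\boldsymbol\sigma Z=I$, so that $\operatorname{Tr}Y\boldsymbol\sigma=1$. Moreover, $Y$ is multiplicative on tensor products. The next lemma identifies $-Y$ as the gradient of the divergence.

**Lemma III.1.** Let $\boldsymbol\tau$ be another path, and $y:=\int\operatorname{Tr}Y\boldsymbol\tau\,d\mu$. Then
$$\hat D(\rho\|\boldsymbol\tau)\ge\hat D(\rho\|\boldsymbol\sigma)-\log y\ge\hat D(\rho\|\boldsymbol\sigma)+1-y,\tag{III.3}$$
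$$\hat D\big(\rho\,\|\,\boldsymbol\sigma+\eta(\boldsymbol\tau-\boldsymbol\sigma)\big)=\hat D(\rho\|\boldsymbol\sigma)+\eta(1-y)+O(\eta^2)\qquad(\eta\to0).\tag{III.4}$$

*Proof.* Apply (II.2) to the two likelihood ratios. This gives $E=Z^*\boldsymbol\sigma\boldsymbol\tau^{-1}\boldsymbol\sigma Z$, and
$$\delta:=\hat D(\rho\|\boldsymbol\tau)-\hat D(\rho\|\boldsymbol\sigma)=\begin{cases}\frac1\theta\log\big\|N^{\frac1{2z}}E^{\langle\theta\rangle}N^{\frac1{2z}}\big\|_z,&\theta\ne0,\\[2pt] \operatorname{Tr}N\operatorname{Log}E,&\theta=0.\end{cases}$$
For an isometry $U$ and $T>0$ we have $(U^*T^{-1}U)^{-1}\le U^*TU$. With $U=\boldsymbol\sigma^{1/2}Z$ and $T=\boldsymbol\sigma^{-1/2}\boldsymbol\tau\boldsymbol\sigma^{-1/2}$, this yields $E^{-1}\le Z^*\boldsymbol\tau Z$. Hence $\int\operatorname{Tr}NE^{-1}d\mu\le y$.

Let $u:=|\theta|>0$. Then
$$\delta\ge-\frac1u\log\operatorname{Tr}NE^{\langle-u\rangle}\ge-\frac1u\log(1-u+uy)\ge1-y.$$
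The first step is (III.1) when $\theta>0$, and an identity when $\theta<0$, since then $z=1$. The second step is Lemma II.2. For $\theta=0$, Lemma II.2 gives $\delta\ge1-y$ directly. Replacing $\boldsymbol\tau$ by $\boldsymbol\tau/y$ yields (III.3).

For (III.4), the path $E$ is $I-\eta Z^*(\boldsymbol\tau-\boldsymbol\sigma)Z+O(\eta^2)$, uniformly in $t$. The two bounds of Lemma II.2 then agree to first order, so
$$E^{\langle\theta\rangle}=I+\theta\int(E-I)\,d\mu+O(\eta^2),\qquad \operatorname{Log}E=\int(E-I)\,d\mu_0+O(\eta^2).$$
The derivative of $H\mapsto\log\|N^{1/2z}HN^{1/2z}\|_z$ at $H=I$ is $\operatorname{Tr}N(\cdot)$, and the claim follows. ∎

By (III.3), $\hat D(\rho\|\cdot)$ is a supremum of weak\*-continuous affine functions on $L^\infty$. It is therefore convex and weak\* lower semi-continuous. Also by (III.3),
$$\boldsymbol\tau\le c\,\boldsymbol\sigma\quad\Longrightarrow\quad\hat D(\rho\|\boldsymbol\sigma)\le\hat D(\rho\|\boldsymbol\tau)+\log c.\tag{III.5}$$

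### B. The regularized radius

Let $F(\boldsymbol\sigma):=\sum_xP(x)\hat D_{\alpha,z}(W_x\|\boldsymbol\sigma)$. The radius $\hat\chi_{\alpha,z}(W,P)$ is the infimum of $F$ over invertible states, and $\bar\chi_{\alpha,z}(W,P)$ is its infimum over state paths. At $\alpha=1$ we write $\hat\chi_1$ and $\bar\chi_1$. We index the operators of Section III A by $x$ when $\rho=W_x$, and put $\bar Y:=\sum_xP(x)Y_x$.

**Theorem III.2.** Let $(\alpha,z)$ be admissible.

1. For every $n$,
$$n\bar\chi_{\alpha,z}(W,P)\le\hat\chi_{\alpha,z}(W^{\otimes n},P^{\otimes n})\le n\bar\chi_{\alpha,z}(W,P)+\log v_n.$$
2. For $\underline x\in\mathcal X^n_{P_n}$, we have $\frac1n\hat D_{\alpha,z}(W_{\underline x}\|\omega_n)\to\bar\chi_{\alpha,z}(W,P)$, uniformly over admissible pairs.
3. If $\alpha\ge1$, then the infimum defining $\bar\chi_{\alpha,z}(W,P)$ is attained.

*Proof.* For $0<\varepsilon\le1/(2d)$, the state paths with $\boldsymbol\sigma\ge\varepsilon I$ form a weak\*-compact convex set. Let $\boldsymbol\sigma=\boldsymbol\sigma_\varepsilon$ minimize $F$ on it. Then $F(\boldsymbol\sigma_\varepsilon)\to\bar\chi$ as $\varepsilon\searrow0$.

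We have $F(\boldsymbol\sigma)\le F(I/d)\le\log d$, and by (III.5), $\hat D(W_x\|\boldsymbol\sigma)\ge\hat D(W_x\|I)\ge-\log d$. Hence
$$|\hat D(W_x\|\boldsymbol\sigma)|\le c_0:=\frac{2\log d}{\min_xP(x)}.\tag{III.6}$$

By (III.4), $\int\operatorname{Tr}\bar Y\boldsymbol\tau\,d\mu\le1$ for every competitor $\boldsymbol\tau$. Take $\boldsymbol\tau=(1-d\varepsilon)\tau+\varepsilon I$ on an arbitrary measurable set and $\boldsymbol\tau=\boldsymbol\sigma$ elsewhere, with $\tau$ ranging over a countable dense set of states. Since $\operatorname{Tr}\bar Y\boldsymbol\sigma=1$ pointwise, we get
$$\bar Y(t)\le(1-d\varepsilon)^{-1}I\quad\text{for almost every }t.\tag{III.7}$$
This bound is pointwise in $t$, and so it passes to tensor powers.

For an invertible state $\tau$ on $\mathcal H^{\otimes n}$, let
$$y_{\underline x}(\tau):=\int\operatorname{Tr}\tau\,(Y_{x_1}\otimes\dots\otimes Y_{x_n})\,d\mu.$$
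Apply (III.3) at the path $\boldsymbol\sigma^{\otimes n}$, and apply (III.5) with $\boldsymbol\sigma^{\otimes n}\le v_n\omega_n$. This gives
$$\hat D(W_{\underline x}\|\tau)\ge\sum_i\hat D(W_{x_i}\|\boldsymbol\sigma)-\log y_{\underline x}(\tau),\qquad \hat D(W_{\underline x}\|\omega_n)\le\sum_i\hat D(W_{x_i}\|\boldsymbol\sigma)+\log v_n.\tag{III.8}$$
By (III.7), $\sum_{\underline x}P^{\otimes n}(\underline x)y_{\underline x}(\tau)\le(1-d\varepsilon)^{-n}$. Averaging (III.8) over $P^{\otimes n}$, using the concavity of the logarithm, and letting $\varepsilon\searrow0$ proves the first claim.

By permutation invariance, $y_{\underline x}(\omega_n)$ is constant on $\mathcal X^n_{P_n}$. It is therefore at most $(1-d\varepsilon)^{-n}/P^{\otimes n}(\mathcal X^n_{P_n})$. Using (III.6) and (III.8), and letting $\varepsilon\searrow0$, we obtain
$$\Big|\tfrac1n\hat D(W_{\underline x}\|\omega_n)-\bar\chi\Big|\le c_0\|P_n-P\|_1+\frac1n\log\frac{v_n}{P^{\otimes n}(\mathcal X^n_{P_n})}.$$
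This proves the second claim.

Let $\alpha\ge1$. Since $\boldsymbol\sigma\le I$, we have $\Lambda_x\ge\lambda I$, and so $\Lambda_x^{\langle\theta\rangle}\ge\lambda^\theta I$ by Lemma II.2. With (III.6), this gives $N_x\ge\lambda^\alpha e^{-(\alpha-1)c_0}I$. Then (III.7) gives $Z_xZ_x^*\le c_1I$, with $c_1$ independent of $\varepsilon$. As $V_x^*Z_x(t)=L_x(1+it)$, it follows that
$$\Lambda_x=V_x^*Z_xZ_x^*V_x\le c_1I,$$
that is, $W_x\le c_1\boldsymbol\sigma_\varepsilon$. Thus $\boldsymbol\sigma_\varepsilon\ge W(P)/c_1$ for all $\varepsilon$. Hence $F(\boldsymbol\sigma_\varepsilon)$ is constant for small $\varepsilon$, and equals $\bar\chi$. ∎

For each $n$, the divergence in the second claim is continuous at $\alpha=1$ along the lines $z=1$ and $z=\alpha$. Uniform convergence therefore gives
$$\lim_{\alpha\nearrow1}\bar\chi_{\alpha,1}(W,P)=\bar\chi_1(W,P)=\lim_{\alpha\searrow1}\bar\chi_{\alpha,\alpha}(W,P).\tag{III.9}$$

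### C. Additivity of the weighted radius

For a constant path $\sigma$, the operator $U_x:=\sigma^{-1/2}V_x\Lambda_x^{-1/2}$ is an isometry, and
$$\sigma^{1/2}Y_x(t)\sigma^{1/2}=U_x\Lambda_x^{it/2}N_x\Lambda_x^{-it/2}U_x^*.$$

**Theorem III.3.** Let $(\alpha,z)$ be admissible, and let $\sigma$ be an invertible center for $\hat\chi_{\alpha,z}(W,P)$. The following are equivalent:

(a) $\hat\chi_{\alpha,z}(W^{\otimes2},P^{\otimes2})=2\hat\chi_{\alpha,z}(W,P)$.

(b) $\bar\chi_{\alpha,z}(W,P)=\hat\chi_{\alpha,z}(W,P)$.

(c) $\sigma=\sum_xP(x)\,U_x\Lambda_x^{it/2}N_x\Lambda_x^{-it/2}U_x^*$ for every $t\in\mathbb R$.

If $z=1$, they are also equivalent to:

(d) every $W_x$ commutes with $\Lambda_x$.

For invertible $W_x$, condition (d) says that $W_x$ commutes with $\sigma$.

*Proof.* Condition (c) says that $\bar Y\equiv I$. By (III.3), this makes $\sigma$ optimal among state paths, which is (b). Theorem III.2 and subadditivity show that (b) implies (a).

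By (III.4), an invertible center satisfies $\int\bar Y\,d\mu=I$. Under (a), the state $\sigma\otimes\sigma$ is a center too, so $\int\bar Y\otimes\bar Y\,d\mu=I$. Hence $\int(\bar Y-I)^{\otimes2}d\mu=0$. Pairing with the swap operator gives $\int\operatorname{Tr}(\bar Y-I)^2d\mu=0$, and (c) follows by continuity in $t$.

Let $z=1$. Under (d), $\bar Y$ is constant, and hence equal to $I$. Conversely, let $e_a$ be the spectral projections of $\Lambda_x$. Then
$$\operatorname{Tr}\sigma^2Y_x(t)=\frac1{\hat Q(W_x\|\sigma)}\sum_{a,b}(ab)^{\frac{\alpha-2}2}\Big(\frac ab\Big)^{it/2}\|e_aW_xe_b\|_2^2 .$$
All Fourier coefficients are non-negative. So the $P$-average can be constant in $t$ only if $e_aW_xe_b=0$ for all $x$ and all $a\ne b$. ∎

**Remark III.4.** An invertible center always exists for $\alpha\ge1$. Indeed, (III.2) gives $\hat D(W_x\|\sigma)\ge\lambda\log\|\Lambda_x\|+\log\lambda$, so the sublevel sets of $F$ stay away from singular states.

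One also exists for $\alpha<1$ when all $W_x$ are invertible. In that case $\hat Q=\operatorname{Tr}W_x(W_x^{-1/2}\sigma W_x^{-1/2})^{1-\alpha}$ is continuous on all states. Adding $\eta I$ to a singular $\sigma$ raises it by at least $\lambda\eta^{1-\alpha}$, while renormalizing costs only $O(\eta)$.

**Example III.5.** Let $P$ be uniform on two qubit states $W_\pm$ with Bloch vectors $(\pm a,0,b)$, where $a,b\ne0$ and $a^2+b^2<1$. We show that additivity fails for every admissible pair.

By convexity and symmetry there is a diagonal invertible center $\sigma$. Condition (c) would require the diagonal of $T^{it/2}U_+N_+U_+^*T^{-it/2}$ to be independent of $t$, where $T=\sigma^{-1/2}W_+\sigma^{-1/2}$. Since $T$ is not diagonal, the rotation is about an axis other than the third coordinate axis. This forces $[N_+,\Lambda_+]=0$, hence $[W_+,\sigma]=0$, and so $\sigma=I/2$. But then (c) says that the states $W_\pm^\alpha/\operatorname{Tr}W_\pm^\alpha$ average to $I/2$, which contradicts $b\neq0$.

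**Remark III.6.** For classical channels, (c) is Augustin's fixed point equation, and $\bar\chi_{\alpha,z}$ is the Augustin information. For pure outputs, $\hat D_{\alpha,z}$ is the max-relative entropy $D_\infty^*=\log\|\Lambda\|$. Its weighted radius $\chi_\infty^*(W,P)$ is additive [2, Section III D], so $\bar\chi_{\alpha,z}=\chi_\infty^*$ in this case. On the boundary line $z=\alpha-1\ge1$ of the admissible region, (I.1) is an $\alpha$-$z$ divergence whose radius is additive by [2].

## IV. Exponents of exact simulation with constant composition

### A. The main result

An *exact simulation* on $\mathcal X^n_{P_n}$ consists of a state shared by Alice and Bob, a measurement of Alice for each input $\underline x$, with outcomes $m\in\{1,2,\dots\}$, and quantum channels $\mathcal D_m$ from Bob's system to $\mathcal H^{\otimes n}$. Let $\beta_{\underline x,m}$ be Bob's unnormalized state upon outcome $m$. We require that
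$$\sum_m\mathcal D_m(\beta_{\underline x,m})=W_{\underline x},\qquad\underline x\in\mathcal X^n_{P_n}.$$
A message $m\le e^{nR}$ has length at most $nR$ nats. Accordingly, we define
$$p_n(R):=\sup\ \min_{\underline x\in\mathcal X^n_{P_n}}\ \sum_{m\le e^{nR}}\operatorname{Tr}\beta_{\underline x,m},$$
where the supremum is over all exact simulations.

**Theorem IV.1.** For every $R\ge0$ with $R\ne\chi^*_\infty(W,P)$,
$$\lim_{n\to\infty}-\frac1n\log\big(1-p_n(R)\big)=\sup_{\alpha>1}(\alpha-1)\big[R-\bar\chi_{\alpha,\alpha}(W,P)\big].\tag{IV.1}$$
For every $R\ge0$,
$$\lim_{n\to\infty}-\frac1n\log p_n(R)=\sup_{0<\alpha<1}(1-\alpha)\big[\bar\chi_{\alpha,1}(W,P)-R\big].\tag{IV.2}$$

We prove the two identities in Sections IV B and IV C. By (III.2), (III.9) and Theorem III.2, the right-hand side of (IV.1) is positive exactly when $R>\bar\chi_1(W,P)$. That of (IV.2) is positive exactly when $R<\bar\chi_1(W,P)$.

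**Remark IV.2.** For $\alpha>1$, the radii along $z=\alpha$ differ from the regularized geometric radii. In Example III.5, the Araki–Lieb–Thirring inequality gives $\bar\chi_{2,2}<\hat\chi_{2,2}\le\hat\chi_{2,1}$. The last quantity is the geometric radius of order $2$, which is additive by Remark III.6.

For the proofs, fix $\underline x\in\mathcal X^n_{P_n}$, and put $\rho:=W_{\underline x}$, $\Lambda:=V^*\omega_n^{-1}V$ and $M:=\lfloor e^{nR}\rfloor$. For $K>0$, let
$$S_n(K):=\max\{\operatorname{Tr}\rho':0\le\rho'\le\rho,\ \rho'\le K\omega_n\}=\max\{\operatorname{Tr}\rho X:0\le X\le I,\ X\le K\Lambda^{-1}\}.$$
The two forms are related by $\rho'=VXV^*$, and the value does not depend on $\underline x$.

**Lemma IV.3.**

1. Suppose that $0\le\rho'_{\underline x}\le W_{\underline x}$ and $\rho'_{\underline x}\le K\tau$ for all $\underline x\in\mathcal X^n_{P_n}$, with a single state $\tau$. Then the average of $\operatorname{Tr}\rho'_{\underline x}$ is at most $S_n(v_nK)$.
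2. For every $K>0$,
$$\min\big\{S_n(K),\,1-e^{-MS_n(K)/K}\big\}\le p_n(R)\le S_n(v_nM).$$

*Proof.* For the first claim, average $U_\pi^*\rho'_{\pi\underline x}U_\pi$ over all permutations $\pi$, where $U_\pi$ permutes the tensor factors, and use (II.1).

In any simulation, $\beta_{\underline x,m}\le\beta$, where $\beta$ is Bob's initial state. Hence $\rho'_{\underline x}:=\sum_{m\le M}\mathcal D_m(\beta_{\underline x,m})$ is dominated both by $W_{\underline x}$ and by $\sum_{m\le M}\mathcal D_m(\beta)$. The latter operator has trace $M$, so the upper bound follows from the first claim.

For the lower bound we use quantum rejection sampling [19]. Let $\rho'$ attain $S:=S_n(K)$, and let the parties share $M$ purifications of $\omega_n$. Since $\rho'/K\le\omega_n$, Alice has a binary measurement on each copy whose accepting outcome leaves Bob with $\rho'/K$. Some copy is accepted with probability $q\ge1-e^{-MS/K}$.

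In that event she sends the first accepted index with probability $\min\{1,S/q\}$, and Bob outputs that copy. These messages have total probability $\min\{q,S\}$, and they contribute $c\rho'$ to the output for some $c\le1$. In all other cases she sends a message larger than $M$ that names $\underline x$. Bob then prepares the normalization of $W_{\underline x}-c\rho'\ge0$, which makes the simulation exact. ∎

### B. The direct exponent

The first lemma allows us to drop the positivity of $X$ in the definition of $S_n$.

**Lemma IV.4.** Suppose that an operator $X$ on $\operatorname{ran}\rho$ satisfies $X^*\Lambda X\le KI$ and $\|(I-X)\rho^{1/2}\|_2^2\le\varepsilon$. Then $S_n(4K)\ge1-9\varepsilon$.

*Proof.* Let $T:=I-X$, and let $f$ be the spectral projection of $T^*T$ for $[0,1/4]$. Let $\Pi$ be the projection onto $X(\operatorname{ran}f)$. For $v\in\operatorname{ran}f$ we have $\|Xv\|\ge\|v\|/2$, so $\langle Xv,\Lambda Xv\rangle\le4K\|Xv\|^2$. Thus $\Pi\Lambda\Pi\le4KI$, which is equivalent to $\Pi\le4K\Lambda^{-1}$.

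Next, $(I-\Pi)Xf=0$ and $I-Xf=(I-f)+Tf$. Since $I-f\le4T^*T$ and $fT^*Tf\le T^*T$,
$$\|(I-\Pi)\rho^{1/2}\|_2\le\|(I-f)\rho^{1/2}\|_2+\|Tf\rho^{1/2}\|_2\le3\sqrt\varepsilon .$$
Hence $\operatorname{Tr}\rho\Pi\ge1-9\varepsilon$. ∎

In Lemma IV.4, $\Lambda$ multiplies $X$ from the left and $\rho$ multiplies it from the right. We can therefore diagonalize the two operators independently, and this is how the line $z=\alpha$ arises.

Round the eigenvalues of $\Lambda$ up to powers of $2$, obtaining $\tilde\Lambda=\sum_ir_ie_i$ with $\Lambda\le\tilde\Lambda\le2\Lambda$. Let $\rho=\sum_j\lambda_jf_j$ be the spectral decomposition of $\rho$. We have $\lambda^nI\le\Lambda\le v_nd^nI$, and $\rho$ has polynomially many distinct eigenvalues. So the number $\kappa_n$ of pairs $(i,j)$ grows at most polynomially.

Let $b_{ijh}$ be the non-zero squared singular values of $e_if_j$. Define a random variable $\xi_n$ by choosing $(i,j,h)$ with probability $\lambda_jb_{ijh}$ and setting $\xi_n:=r_ib_{ijh}$. These probabilities sum to $\operatorname{Tr}\rho=1$.

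**Lemma IV.5.** For every $K>0$,
$$1-S_n(K)\ge\tfrac14\Pr(\xi_n\ge8K),\qquad 1-S_n(4\kappa_n^2K)\le9\Pr(\xi_n>K).$$

*Proof.* Let $X$ attain $S_n(K)$. Then $X\Lambda X\le KI$, so $\|e_iXf_j\|^2\le2K/r_i$. Testing each block on the singular vectors of $e_if_j$, we get
$$\operatorname{Tr}\rho(I-X)\ge\|(I-X)\rho^{1/2}\|_2^2=\sum_{i,j}\lambda_j\|e_if_j-e_iXf_j\|_2^2\ge\sum_{i,j,h}\lambda_j\Big(\sqrt{b_{ijh}}-\sqrt{2K/r_i}\Big)_+^2 .$$
A term with $r_ib_{ijh}\ge8K$ is at least $\lambda_jb_{ijh}/4$. This gives the first bound.

For the second, let $X_{ij}$ be the part of the singular value decomposition of $e_if_j$ with $r_ib_{ijh}\le K$, and put $X:=\sum_{i,j}X_{ij}$. Then
$$\|\tilde\Lambda^{1/2}X\|\le\kappa_n\sqrt K,\qquad\|(I-X)\rho^{1/2}\|_2^2=\Pr(\xi_n>K).$$
Now apply Lemma IV.4. ∎

**Lemma IV.6.** For $s>0$, let $\psi(s):=s\,\bar\chi_{1+s,1+s}(W,P)$. Then $\frac1n\log\mathbb E\,\xi_n^s\to\psi(s)$. The function $\psi$ is convex and differentiable, and $\psi'(s)\to\chi_\infty^*(W,P)$ as $s\to\infty$.

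*Proof.* Put $\alpha:=1+s$ and $T:=\tilde\Lambda^{s/2\alpha}\rho^{1/2\alpha}$. Then
$$\mathbb E\,\xi_n^s=\sum_{i,j}\|e_iTf_j\|_{2\alpha}^{2\alpha},\qquad \max_{i,j}\|e_iTf_j\|_{2\alpha}\le\|T\|_{2\alpha}\le\kappa_n\max_{i,j}\|e_iTf_j\|_{2\alpha}.$$
Moreover, $\|T\|_{2\alpha}^{2\alpha}$ is within a factor $2^s$ of $\hat Q_{\alpha,\alpha}(\rho\|\omega_n)$. The limit therefore follows from Theorem III.2. As a limit of cumulant generating functions, $\psi$ is convex.

Fix $s_0>0$. By Theorem III.2 there is an optimal path $\boldsymbol\sigma$ for $\alpha=z=1+s_0$. The smooth function
$$s\mapsto\sum_xP(x)\log\hat Q_{1+s,1+s}(W_x\|\boldsymbol\sigma)$$
dominates $\psi$ and agrees with it at $s_0$. A convex function that is touched from above by a differentiable function is differentiable at the point of contact.

Finally, for all $\underline y\in\mathcal X^n$ and all invertible states $\tau$,
$$D_\infty^*(W_{\underline y}\|\tau)+\frac ns\log\lambda\le\hat D_{\alpha,\alpha}(W_{\underline y}\|\tau)\le D^*_\infty(W_{\underline y}\|\tau).$$
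Theorem III.2 and the additivity of $\chi_\infty^*$ give $\psi(s)/s\to\chi_\infty^*(W,P)$. By convexity, $\psi'(s)$ has the same limit. ∎

*Proof of (IV.1).* The right-hand side of (IV.1) is $\psi^*(R):=\sup_{s>0}\{sR-\psi(s)\}\ge0$.

For achievability we may assume that $\psi^*(R)>0$. Take $K=M/n^2$. Lemmas IV.5 and IV.6 and Markov's inequality give
$$\liminf_n-\tfrac1n\log\big(1-S_n(K)\big)\ge\psi^*(R).$$
By Lemma IV.3, $1-p_n(R)\le\max\{1-S_n(K),\,e^{-n^2S_n(K)}\}$, so the same bound holds for $1-p_n(R)$. This settles the case $R>\chi_\infty^*(W,P)$, in which $\psi^*(R)=+\infty$.

Now let $R<\chi_\infty^*(W,P)$, and take $s>0$ with $a:=\psi'(s)>R$. Tilt the law of $\xi_n$ by $\xi_n^s$. Since $\psi$ is differentiable at $s$, Markov's inequality shows that $\frac1n\log\xi_n\to a$ in probability under the tilted law. Hence, for small $\delta>0$,
$$\Pr(\xi_n\ge8v_nM)\ge(1-o(1))\,e^{-ns(a+\delta)}\,\mathbb E\,\xi_n^s .$$
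Lemmas IV.3 and IV.5 now give
$$\limsup_n-\tfrac1n\log\big(1-p_n(R)\big)\le sa-\psi(s)=\psi^*(a).$$
If $R\ge\psi'(0+)$, let $a\searrow R$. This is possible because $\psi'$ is continuous. The convex function $\psi^*$ is finite, and hence continuous, below $\chi_\infty^*(W,P)$, so $\psi^*(a)\to\psi^*(R)$. If $R<\psi'(0+)$, let $s\searrow0$, so that $sa-\psi(s)\to0\le\psi^*(R)$. ∎

### C. The strong converse exponent

*Proof of (IV.2).* Let $u=1-\alpha\in(0,1)$. Suppose that $0\le X\le I$ and $X\le K\Lambda^{-1}$. The monotonicity of the weighted operator geometric mean [20] gives $X\le K^u\Lambda^{-u}$. Hence
$$S_n(K)\le K^u\hat Q_{\alpha,1}(\rho\|\omega_n).$$
With Lemma IV.3 and Theorem III.2, this shows that the lower limit in (IV.2) is at least the right-hand side.

For achievability we use blocks. If $\gamma_1,\gamma_2,\dots$ are i.i.d. positive random variables with finitely many values, then
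$$\lim_k\frac1k\log\mathbb E\min\Big\{1,\frac{e^{ka}}{\gamma_1\cdots\gamma_k}\Big\}=\inf_{0<u<1}\big\{ua+\log\mathbb E\,\gamma_1^{-u}\big\}.\tag{IV.3}$$
Indeed, by the method of types the limit is $-\min_q\max_{0\le u\le1}\{D(q\|p)+u(\mathbb E_q\log\gamma_1-a)\}$, where $p$ is the law of $\gamma_1$. The minimum and the maximum can be exchanged by convexity.

Fix $\eta\in(0,1)$, and $l$ so large that $(1-\eta)P_l(x)<P(x)$ for all $x$. Put $k:=\lfloor(1-\eta)n/l\rfloor$ and $r:=n-kl$. Let $\mathcal A\subseteq\mathcal X^n_{P_n}$ consist of the sequences whose first $k$ blocks of length $l$ all have type $P_l$. For large $n$, we have $|\mathcal A|\ge|\mathcal X^l_{P_l}|^k$.

For $\underline x\in\mathcal A$, let $V'$ and $\Lambda'$ be the operators of Section III A for the first $kl$ letters and the state $\omega_l^{\otimes k}$. Define
$$\rho'_{\underline x}:=V'\min\{I,e^{klR}\Lambda'^{-1}\}V'^*\otimes W_{x_{kl+1}}\otimes\dots\otimes W_{x_n},$$
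and put $\rho'_{\underline x}:=0$ outside $\mathcal A$. Then
$$\rho'_{\underline x}\le W_{\underline x},\qquad\rho'_{\underline x}\le2Md^r\,\omega_l^{\otimes k}\otimes(I/d)^{\otimes r}.$$
On $\mathcal A$, the trace of $\rho'_{\underline x}$ is the expectation in (IV.3), with $a=lR$ and $\mathbb E\,\gamma_1^{-u}=\hat Q_{1-u,1}(W_{\underline y}\|\omega_l)$ for any $\underline y\in\mathcal X^l_{P_l}$.

Lemma IV.3 with $K=M$ gives $p_n(R)\ge S_n(M)/2$. Also, $S_n(K)\ge S_n(cK)/c$ for $c\ge1$. The first part of Lemma IV.3 therefore yields
$$p_n(R)\ge\frac1{4v_nd^r}\,\frac{|\mathcal A|}{|\mathcal X^n_{P_n}|}\,\mathbb E\min\Big\{1,\frac{e^{klR}}{\gamma_1\cdots\gamma_k}\Big\}.$$
Consequently,
$$\limsup_n-\tfrac1n\log p_n(R)\le\eta\log d+H(P)-\frac{1-\eta}l\log|\mathcal X^l_{P_l}|+(1-\eta)\sup_{0<u<1}u\Big[\tfrac1l\hat D_{1-u,1}(W_{\underline y}\|\omega_l)-R\Big].$$
Let $l\to\infty$, using the uniform convergence in Theorem III.2, and then let $\eta\searrow0$. ∎

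## Appendix A: Comparison with the Holevo quantity

Let $\sigma:=W(P)$, and let $\chi(W,P):=\sum_xP(x)D(W_x\|\sigma)$ be the Holevo quantity, where $D$ is Umegaki's relative entropy. Put
$$\phi_x(t):=\big\|W_x^{1/2}\sigma^{-it/2}W_x^{1/2}\big\|_1\le1 .$$
This is the fidelity of $W_x$ and $\sigma^{-it/2}W_x\sigma^{it/2}$. The proof below follows the interpolation method of [21].

**Proposition A.1.** We have
$$\bar\chi_1(W,P)\ge\chi(W,P)+\pi\sum_xP(x)\int\frac{-\log\phi_x(t)}{\cosh\pi t-1}\,dt.$$
In particular, $\bar\chi_1(W,P)=\chi(W,P)$ if and only if every $W_x$ commutes with $W(P)$.

*Proof.* Let $\boldsymbol\tau$ be a state path, with likelihood ratios $\Lambda_x$ and factors $L_x$. The function
$$g_x(\zeta):=\operatorname{Tr}L_x(\zeta)^{-1}V_x^*\sigma^{-\zeta/2}V_xW_x^{\zeta/2}$$
is bounded and analytic on $\{|\operatorname{Re}\zeta|<1\}$. It satisfies
$$g_x(0)=1,\qquad2\operatorname{Re}g_x'(0)=D(W_x\|\sigma)-\hat D_1(W_x\|\boldsymbol\tau).$$
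On the imaginary axis, $|g_x(it)|\le\phi_x(t)$. On the right edge, the Cauchy–Schwarz inequality and $V_x\Lambda_x^{-1}V_x^*\le\boldsymbol\tau$ give
$$|g_x(1+it)|^2\le\operatorname{Tr}\boldsymbol\tau(t)\,\sigma^{-\frac{1+it}2}W_x\sigma^{-\frac{1-it}2}.$$
The $P$-average of the right-hand side is $1$, so $\sum_xP(x)\log|g_x(1+it)|\le0$. By subharmonicity, for $u\in(0,1)$,
$$\sum_xP(x)\log|g_x(u)|\le\sum_xP(x)\int\frac{\sin\pi u\,\log\phi_x(t)}{2(\cosh\pi t-\cos\pi u)}\,dt.$$
Divide by $u$, let $u\searrow0$ using Fatou's lemma, and take the infimum over $\boldsymbol\tau$. This proves the inequality.

The integral vanishes only if $W_x$ commutes with $\sigma$. If all $W_x$ do, then the constant path $\sigma$ gives $\bar\chi_1(W,P)\le\chi(W,P)$. ∎

For invertible outputs, Theorem III.3 and Proposition A.1 leave only two possibilities. Either all $W_x$ commute with $W(P)$, and $\chi=\bar\chi_1=\hat\chi_1$, or else $\chi<\bar\chi_1<\hat\chi_1$. Indeed, if $\bar\chi_1=\hat\chi_1$, then all $W_x$ commute with the center, and condition (c) identifies the center as $W(P)$.

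## References

[1] I. Csiszár, Generalized cutoff rates and Rényi's information measures, *IEEE Trans. Inf. Theory* 41 (1995).

[2] M. Mosonyi and T. Ogawa, Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions, arXiv:1811.10599.

[3] K. Matsumoto, A new quantum version of $f$-divergence, arXiv:1311.4722.

[4] J. Pitrik and D. Virosztek, Quantum Hellinger distances revisited, arXiv:1903.10455.

[5] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, *IEEE Trans. Inf. Theory* 48 (2002).

[6] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels, *IEEE Trans. Inf. Theory* 60 (2014).

[7] A. Oufkir, M. X. Cao, H.-C. Cheng and M. Berta, Exponents for shared randomness-assisted channel simulation, arXiv preprint (2024).

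[8] S.-B. Li, K. Li and L. Yu, Large deviation analysis for the reverse Shannon theorem, arXiv preprint (2024).

[9] A. Oufkir, Y. Yao and M. Berta, Exponents for classical-quantum channel simulation in purified distance, arXiv:2410.10770.

[10] A. Anshu, A. Garg, A. W. Harrow and P. Yao, Expected communication cost of distributed quantum tasks, arXiv:1605.04601.

[11] R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher and G. Weiss, A theory of complex interpolation for families of Banach spaces, *Adv. Math.* 43 (1982).

[12] P. Roy, Characterization of additive quantum Rényi divergences, arXiv:2612.50025.

[13] Á. Capel and P. Costa Rico, Geodesic quantum $f$-divergences, arXiv:2608.15833.

[14] M. Mosonyi, Z. Szilágyi and M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, *IEEE Trans. Inf. Theory* 68 (2022).

[15] S. Beigi, R. Rubboli and M. Tomamichel, Additivity of quantum relative entropies as a single-copy criterion, arXiv:2507.05696.

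[16] M. Hayashi, Universal coding for classical-quantum channel, *Commun. Math. Phys.* 289 (2009).

[17] N. Wiener and P. Masani, The prediction theory of multivariate stochastic processes I, *Acta Math.* 98 (1957).

[18] A. Devinatz, The factorization of operator valued functions, *Ann. of Math.* 73 (1961).

[19] R. Jain, J. Radhakrishnan and P. Sen, Prior entanglement, message compression and privacy in quantum communication, *Proc. 20th IEEE Conference on Computational Complexity* (2005).

[20] F. Kubo and T. Ando, Means of positive linear operators, *Math. Ann.* 246 (1980).

[21] D. Sutter, M. Berta and M. Tomamichel, Multivariate trace inequalities, *Commun. Math. Phys.* 352 (2017).
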